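# Near-Optimal Noise for Private Sums in Any Norm: Polynomial Time for Fixed Privacy Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time algorithm that designs the noise for releasing a sum of vectors under $(\varepsilon,\delta)$-differential privacy. Its input is a finite list $S\subset\mathbb R^d$ of possible data points, including zero, and an oracle for the norm that measures the error. We compare with all private mechanisms, in the worst case over datasets of unrestricted size.

For one release with $\varepsilon\le1$ and $0<\delta\le\varepsilon/2$, our error is within a factor $O(\log(\varepsilon/\delta))$ of optimal. For fixed privacy parameters this is a constant, independent of the dimension, the queries and the norm. Gaussian noise, however it is correlated, can lose a factor of order $\sqrt{\log d}$ already in the maximum norm.

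For $k$ releases, where $\varepsilon$ and $\delta$ are fixed and $k$ exceeds a polynomial in the input size and $1/\eta$, our largest error is within a factor $1+\eta$ of optimal. This mechanism adds one sample shared by all releases, and independent samples drawn from a Gaussian random walk conditioned to stay in the unit ball of the norm.

## 1 Introduction

The amount of noise needed to release a sum privately depends on the whole set of vectors that one person can contribute, and not only on their length. Lebeda [Leb25] gave a simple example. For $k$ counting queries under the add/remove relation, adding one shared sample to every count halves the standard deviation of the Gaussian mechanism, up to lower-order terms. Joseph and Yu [JY24] found the best Gaussian noise for related sensitivity spaces. For explicitly listed linear queries, semidefinite programming finds the covariance with the smallest variance per query [ENU20, NT24].

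These results choose an ellipsoid, which is the right thing to do for squared error. Other error measures call for other shapes. Consider a histogram with $d$ cells, and fix the privacy parameters. Every private Gaussian noise distribution has expected maximum error $\Omega(\sqrt{\log d})$, by Sudakov's inequality, whereas truncated Laplace noise has constant error. Gaussian noise loses a similar factor on unrelated counting queries [SU16, GKM21, DK22]. Each of these improvements uses a construction made for the problem at hand. For general linear queries in the maximum norm, the best published ratio that we know for an efficient mechanism is $O(\sqrt{\log d\,\log(1/\delta)})$ [ENU20].

We ask whether the best noise distribution can be computed from the sensitivity space and the norm. This is an optimization problem over all densities on $\mathbb R^d$, and a direct discretization has exponentially many variables. We nevertheless approximate its solution in polynomial time.

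**Theorem 3.7 (simplified).** *Let $\varepsilon\le 1$ and $0<\delta\le\varepsilon/2$. Given a finite set $S\subset\mathbb R^d$ and a norm, we can construct in polynomial time, with high probability, an $(\varepsilon,\delta)$-private mechanism for sums of points of $S$. Its error never exceeds $O(\log(\varepsilon/\delta))$ times the best worst-case expected error of any $(\varepsilon,\delta)$-private mechanism. The hidden constant is universal.*

When the release is repeated, we also obtain the best constant. The answer involves a number $\Lambda$ that depends only on $S$ and the norm (Definition 2.1). Let $\mu$ be the Gaussian privacy parameter that corresponds to $(\varepsilon,\delta)$.

**Theorem 4.3 (simplified).** *Fix $\varepsilon>0$ and $\delta\in(0,1)$, and let $0\in S$. Suppose each person contributes a point of $S$ to each of $k$ sums, where $k$ exceeds a polynomial in the input size and $1/\eta$. Then the best bound on the largest of the $k$ errors that can be met with probability $1-1/k$ is $(1\pm\eta)\Lambda\sqrt k/\mu$. A polynomial-time mechanism meets the upper bound.*

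Both comparisons include biased, data-dependent and inefficient mechanisms. The competing mechanism must be accurate on datasets of every size. We make no optimality claim when the size is bounded.

Counting queries are the case $d=1$ and $S=\{0,1\}$, where $\Lambda=\pi/2$. There the theorem confines all $k$ errors to about $\pi$ times the standard deviation of Lebeda's mechanism. For general $S$ it shows that one shared sample, in a suitable direction, is the only correlation between releases needed to reach the optimal constant.

The algorithm maintains a Gaussian random walk that is conditioned to stay in the unit ball of the norm. The candidate noise is the midpoint of the walk. In each round we find the directions in which this noise hides a data point least well, and we lengthen the walk by steps in those directions. If the noise is poor, the new steps lower the probability of staying in the ball quickly. On the other hand, the mere existence of a good noise distribution limits how quickly that probability can fall. Some round must therefore produce good noise. The conditioned walk is log-concave, so we can sample it efficiently.

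Section 3 presents the algorithm and treats one release. Section 4 treats repeated releases. We discuss related work in Section 5 and open problems in Section 6.

## 2 Preliminaries

*Setup.* Let $S\subset\mathbb R^d$ have $N\ge2$ elements, with $0\in S$. A dataset $X$ is a finite multiset of points of $S$, and $f(X)$ is their sum. This covers any $d$ linear queries over a finite universe. For one release, including $0$ costs nothing, since a mechanism can discard zero data points.

We write $|\cdot|$ for the Euclidean norm and scale $S$ so that $\max_{u\in S}|u|=1$. Errors are measured in a norm $\|\cdot\|$ with unit ball $K$. We have a membership oracle for $K$ and a number $R$ such that
$$\{|z|\le1\}\subseteq K\subseteq\{|z|\le R\}.$$
A polynomial-time linear change of coordinates makes $R=O(d^{3/2})$ [GLS88]. Running times count oracle calls, random draws and real arithmetic operations. For an accuracy parameter $\eta\in(0,1/10)$, the symbol $\mathrm{poly}$ denotes a polynomial in $d,N,R$ and $1/\eta$.

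*Differential privacy.* A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private [DKMMN06] if
$$\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$$
for every event $E$, whenever $X'$ arises from $X$ by adding or removing one data point. For Gaussian noise with unit variance and sensitivity $\mu$, the smallest valid $\delta$ is [BW18, DRS22]
$$\delta(\varepsilon,\mu)=\Phi\!\left(-\tfrac\varepsilon\mu+\tfrac\mu2\right)-e^\varepsilon\Phi\!\left(-\tfrac\varepsilon\mu-\tfrac\mu2\right)=\mathbb E\,(1-e^{\varepsilon-L})_+ ,\qquad L\sim\mathcal N(\mu^2/2,\mu^2). \tag{1}$$
Here $\Phi$ is the standard normal distribution function. The derivative of $\delta(\varepsilon,\mu)$ in $\mu$ is continuous and positive.

*Fisher information.* A continuously differentiable density $\psi$ has Fisher information matrix $J(\psi)=\int_{\psi>0}\nabla\psi\nabla\psi^\top/\psi$. Integration by parts gives
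$$w^\top J(\psi)w=\sup_{\varphi\in C_c^\infty}\ \mathbb E_\psi\!\left[2\,\partial_w\varphi-\varphi^2\right]. \tag{2}$$
Hence $J$ is convex in $\psi$, and it does not increase when an independent random vector is added.

For a distribution $\nu$ on $S$, let $C_\nu$ be its covariance matrix. Note that $\operatorname{tr}C_\nu\le1$. For $J\succeq0$, the radius of the smallest ball enclosing $S$ in the geometry of $J$ satisfies
$$\operatorname{rad}(J)^2:=\min_c\max_{u\in S}\,(u-c)^\top J(u-c)=\max_\nu\operatorname{tr}(C_\nu J). \tag{3}$$
These are dual convex programs, and the mean of an optimal $\nu$ is an optimal center.

**Definition 2.1.** Call a density *admissible* if it is continuously differentiable, is supported in $K$ and has finite Fisher information. Define
$$\Lambda=\inf_{\psi\text{ admissible}}\operatorname{rad}(J(\psi)).$$

Let $\psi_0$ be the density proportional to $\prod_i\cos^2(\pi\sqrt d\,z_i/2)$ on $[-d^{-1/2},d^{-1/2}]^d$. It is admissible, and $J(\psi_0)=\pi^2d\,I$.

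For a lower bound on $\Lambda$, take $u\in S$ with $|u|=1$. Applying (2) to a function that equals $\langle u,z\rangle/R^2$ near $K$ shows that $u^\top J(\psi)u\ge R^{-2}$ for every admissible $\psi$. Since $0\in S$, we conclude that
$$\frac1{2R}\le\Lambda\le\pi\sqrt d. \tag{4}$$

We need three standard tools. The first reduces arbitrary mechanisms to additive noise, as in [BDKT12, ENU20].

**Lemma 2.2.** *Let $\mathcal M$ be an $(\varepsilon,\delta)$-private mechanism for sums over a finite set $U$ of vectors, and let $\gamma>0$. Some mixture $Z$ of the errors $\mathcal M(X)-f(X)$ satisfies*
$$\Pr[Z+u\in E]\le e^\varepsilon\Pr[Z\in E]+\delta+\gamma\qquad\text{for all }u\in U\text{ and all events }E.$$

*Proof.* Let the multiplicities in $X$ be independent and uniform on $\{0,\dots,n-1\}$, where $n\ge1/\gamma$. Put $Z=\mathcal M(X)-f(X)$. Adding a copy of $u$ gives a dataset $X'$ whose law is within total variation distance $1/n$ of the law of $X$. So $\mathcal M(X')-f(X)$ is within distance $1/n$ of $Z+u$. Apply privacy to $X'$ and $X$, and average over $X$. ∎

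**Lemma 2.3 (Log-concave sampling [LV06]).** *Let $F:\mathbb R^n\to[0,1]$ be log-concave and given by an evaluation oracle. Suppose $F(y)\ge1/2$ for $|y|\le1/M$ and $F(y)=0$ for $|y|>M$. Then the density proportional to $F$ can be sampled within total variation distance $\beta$ in time polynomial in $n$, $M$ and $\log(1/\beta)$.*

**Lemma 2.4 (Central limit theorem).** *Let $A_1,\dots,A_k$ be independent and centered, with total variance $v$. There is a coupling with $G\sim\mathcal N(0,1)$ such that*
$$\mathbb E\Big|\sum_jA_j-\sqrt v\,G\Big|=O\Big(\big(\textstyle\sum_j\mathbb E|A_j|^3\big)^{1/3}\Big).$$

*Proof.* Smooth a 1-Lipschitz test function at scale $s$, and replace the summands by Gaussians one at a time. The total error is $O(s+s^{-2}\sum_j\mathbb E|A_j|^3)$. Optimize $s$ and use Kantorovich duality. ∎

We also use Prékopa's theorem [Pré73], which says that marginals and convolutions of log-concave functions are log-concave.

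## 3 Algorithm

We describe the noise in two ways. The first is convenient for sampling and the second for the analysis.

Fix a step size $\tau>0$ and positive definite matrices $\Sigma_0,\dots,\Sigma_{t-1}$. A *walk* from $z$ takes $t+1$ independent centered Gaussian steps, with covariances
$$2\tau I,\ \ \tau\Sigma_{t-1},\ \dots,\ \tau\Sigma_0$$
in this order. It *survives* if every step ends in $K$. Give $z$ Lebesgue measure, start two independent walks from $z$, and condition on both surviving. We denote the resulting density of $z$ by $p_t$.

For the second description, let $G_\Sigma$ denote convolution with $\mathcal N(0,\Sigma)$. Then
$$g_0=\mathbf 1_K,\qquad g_{t+1}=\mathbf 1_K\cdot G_{\tau\Sigma_t}g_t,\qquad h_t=G_{2\tau I}\,g_t,\qquad p_t=h_t^2/\|h_t\|_{L^2}^2 , \tag{5}$$
because $h_t(z)$ is the probability that one walk from $z$ survives.

> **Algorithm 1: Noise design**
>
> **Input:** $S$, $K$, accuracy $\eta\in(0,1/10)$, failure probability $\beta\in(0,1/2)$.
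>
> 1. Set $\kappa=\dfrac{\eta^3}{40d^2R^2}$, $\ \tau=\dfrac{\eta\kappa}{d\ln(2d/\beta)}$ and $T=\left\lceil\dfrac{dR^2\ln(1/\eta)}{\eta\tau}\right\rceil$.
> 2. For $t=0,\dots,T-1$:
>    - By sampling, compute $\hat J_t\succeq0$ within $\eta/R^2$ of $J(p_t)$ in operator norm.
>    - Using (3), find a distribution $\nu_t$ on $S$, with mean $c_t$, such that
>    $$r_t:=\max_{u\in S}\,(u-c_t)^\top\hat J_t(u-c_t)\le\operatorname{tr}(C_{\nu_t}\hat J_t)+\eta/R^2 .$$
>    - Set $\Sigma_t=C_{\nu_t}+\kappa I$.
> 3. For the $t$ with the smallest $r_t$, return $p=p_t$, $c=c_t$ and
> $$\hat\Lambda=\max\left\{\sqrt{r_t+4\eta/R^2},\ 1/(2R)\right\}.$$

The algorithm does not look at the dataset. We first show that its sampling step can be carried out.

**Lemma 3.1.** *For every $t<T$, the following hold.*

1. *We have $p_t=e^{-V}$ for a smooth even function $V$ with $0\preceq\nabla^2V\preceq I/\tau$.*
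2. *A sample from $p_t$ has norm at most $1+\eta$, except with probability $\beta$.*
3. *In time polynomial in $d,N,R,1/\eta$ and $\log(1/\beta)$, we can sample $p_t$ within total variation distance $\beta$. In the same time we can compute $\hat J_t$ with failure probability $\beta/T$.*

*Proof.* By Prékopa's theorem, $g_t$ and $h_t$ are even and log-concave. The Hessian of $\log h_t$ is $-I/(2\tau)$ plus a positive multiple of a conditional covariance matrix. This proves the first claim.

Let $y$ list the steps of both walks, each transformed to a standard Gaussian vector. After conditioning, $(z,y)$ has density proportional to
$$F(z,y)=e^{-|y|^2/2}\,\mathbf 1[\text{both walks survive}].$$
The survival event is a symmetric convex set. So the marginal of $y$ is the standard Gaussian measure reweighted by an even log-concave function $v$. For a standard Gaussian vector $Y$, the function $\theta\mapsto\mathbb E\,v(Y+\theta)$ is even and log-concave, and is therefore largest at $0$. Hence
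$$\mathbb E\,e^{\langle\theta,y\rangle}=e^{|\theta|^2/2}\,\frac{\mathbb E\,v(Y+\theta)}{\mathbb E\,v(Y)}\le e^{|\theta|^2/2}. \tag{6}$$

Let $W$ and $W'$ be the first steps of the two walks. Since $z+W\in K$, we have $\|z\|\le1+|W|$. By (6),
$$\Pr[|W|>\eta]\le2d\,e^{-\eta^2/(4\tau d)}\le\beta.$$
This proves the second claim.

The function $F$ is at least $1/2$ on a ball of inverse polynomial radius. By (6), truncating $y$ at a radius polynomial in its dimension and in $\log(1/\beta')$ changes the distribution by at most $\beta'$. The truncation also bounds $z$. Lemma 2.3 therefore samples $(z,y)$ within any distance $\beta'$, at a cost polynomial in $\log(1/\beta')$.

Finally, differentiating the Gaussian kernel gives $\nabla h_t(z)=\mathbb E[g_t(z+W)W]/(2\tau)$, where $W$ is an unconditioned step. Under the conditioned law it follows that
$$J(p_t)=\frac{4\int\nabla h_t\nabla h_t^\top}{\|h_t\|^2_{L^2}}=\frac{\mathbb E[WW'^\top]}{\tau^2}.$$
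By (6), each entry of $WW'^\top/\tau^2$ has second moment $O(\tau^{-2})$. A median of means estimates all entries to any inverse polynomial accuracy from polynomially many samples. We take $\beta'$ small enough to cover all these samples. We then symmetrize the estimate and add a small multiple of $I$ to make it positive semidefinite. ∎

The next lemma shows that the mass of $g_t$ decays slowly, whichever distributions $\nu_t$ are chosen. Its proof uses a nearly optimal density that the algorithm never sees.

**Lemma 3.2.** *For every choice of $\nu_0,\dots,\nu_{T-1}$,*
$$\|g_T\|_{L^2}^2\ge e^{-\tau T\lambda}\,\|g_0\|^2_{L^2},\qquad\text{where }\lambda=(1+O(\eta))\Lambda^2/4 .$$

*Proof.* Let $\xi$ have an admissible density with $\operatorname{rad}(J)^2\le(1+\eta)\Lambda^2$, and let $\xi_0\sim\psi_0$ be independent of it. Let $\psi$ be the density of $(1-2\eta)\xi+\eta\xi_0$. It is supported in $(1-\eta)K$. Its Fisher information is at most that of either summand. By (3) and (4), for every $t$,
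$$\operatorname{tr}(\Sigma_tJ(\psi))\le\frac{(1+\eta)\Lambda^2}{(1-2\eta)^2}+\frac{\kappa\pi^2d^2}{\eta^2}=:A,\qquad A\le(1+O(\eta))\Lambda^2 .$$

We claim that for every measurable $g:\mathbb R^d\to[0,1]$ and every $\Sigma\succ0$,
$$\int\psi\log G_{\tau\Sigma}\,g\ \ge\ \int\psi\log g-\frac\tau8\operatorname{tr}(\Sigma J(\psi)). \tag{7}$$
To see this, fix $\theta>0$, and put $H_s=\theta+G_{s\Sigma}g$ and $a=\nabla\log H_s$. For $s>0$, the heat equation and integration by parts give
$$\frac{d}{ds}\int\psi\log H_s=\frac12\int\left(\psi\,a^\top\Sigma a-\nabla\psi^\top\Sigma a\right)\ge-\frac18\operatorname{tr}(\Sigma J(\psi)),$$
where the inequality completes the square. Integrate over $s\in(0,\tau)$ and let $\theta$ decrease to $0$. This proves (7).

For $w\in\eta K$, the translate $\psi_w=\psi(\cdot-w)$ is supported in $K$. On $K$ we have $g_0=1$ and $g_{t+1}=G_{\tau\Sigma_t}g_t$. Applying (7) to $\psi_w$ in each round gives $\int\psi_w\log g_T\ge-\tau TA/8$. By Jensen's inequality, $\int\psi_wg_T\ge e^{-\tau TA/8}$.

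As a function of $w$, this last integral is a convolution of $g_T$ with a probability density. Its $L^2$ norm is thus at most that of $g_T$, and
$$\|g_T\|_{L^2}^2\ge\operatorname{vol}(\eta K)\,e^{-\tau TA/4}=\eta^d\,e^{-\tau TA/4}\,\|g_0\|_{L^2}^2 .$$
Take $\lambda=A/4+d\ln(1/\eta)/(\tau T)$. The second term is at most $\eta/R^2\le4\eta\Lambda^2$. ∎

Slow decay forces small Fisher information in at least one round.

**Lemma 3.3.** *Some $t<T$ satisfies $\operatorname{tr}(\Sigma_tJ(p_t))\le(1+O(\eta))\Lambda^2$.*

*Proof.* Multiplying by $\mathbf 1_K$ does not increase the $L^2$ norm. So Lemma 3.2 gives a round $t$ with
$$\|G_{\tau\Sigma_t}g_t\|^2_{L^2}\ge e^{-\tau\lambda}\|g_t\|_{L^2}^2.$$
Draw a frequency $\omega$ with density proportional to $|\hat g_t|^2$, where $\hat g_t$ is the Fourier transform. Put $q=\omega^\top\Sigma_t\omega$. By Plancherel's theorem,
$$\mathbb E\,e^{-\tau q}\ge e^{-\tau\lambda},\qquad \operatorname{tr}(\Sigma_tJ(p_t))=4\,\frac{\mathbb E\,[q\,e^{-2\tau|\omega|^2}]}{\mathbb E\,[e^{-2\tau|\omega|^2}]}.$$
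We have $\kappa|\omega|^2\le q\le2|\omega|^2$. Since $xe^{-x}\le1-e^{-x}$, the numerator is at most
$$\mathbb E[qe^{-\tau q}]\le\frac{1-\mathbb E\,e^{-\tau q}}{\tau}\le\lambda .$$
By Jensen's inequality, the denominator is at least
$$\mathbb E\big[(e^{-\tau q})^{2/\kappa}\big]\ge e^{-2\tau\lambda/\kappa}=1-O(\eta).$$
The last step uses $\tau/\kappa\le\eta/d$ and $\lambda=O(d)$, which follows from (4). ∎

The three lemmas give the guarantee of the algorithm.

**Theorem 3.4.** *Algorithm 1 runs in time polynomial in $d,N,R,1/\eta$ and $\log(1/\beta)$. With probability at least $1-\beta$, its output satisfies*
$$\max_{u\in S}\,(u-c)^\top J(p)(u-c)\le\hat\Lambda^2\qquad\text{and}\qquad \frac1{2R}\le\hat\Lambda\le(1+O(\eta))\Lambda .$$
*There is a polynomial-time sampler whose output always has norm at most $1+\eta$ and is within total variation distance $2\beta$ of $p$.*

*Proof.* Suppose that all estimates $\hat J_t$ succeed. The first inequality holds because $|u-c|\le2$. For the round given by Lemma 3.3,
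$$r_t\le\operatorname{tr}(\Sigma_tJ(p_t))+2\eta/R^2\le(1+O(\eta))\Lambda^2.$$
The returned round has no larger $r_t$, so (4) gives the bound on $\hat\Lambda$. The sampler is the one from Lemma 3.1, with any output of norm above $1+\eta$ replaced by $0$. ∎

**Note for practitioners.** The design is run once for a set of queries, and it can be published. Its failure probability can be absorbed into $\delta$. The polynomial has high degree, and we have not analyzed floating-point effects. Theorem 3.4 shows that the problem is tractable, but it is not yet a practical recipe.

### 3.1 One release

Small Fisher information does not by itself give a small $\delta$. We obtain one by adding several independent samples.

**Lemma 3.5.** *Let $\varepsilon\le1$, $m\ge2$ and $\sigma=e^2\hat\Lambda/\varepsilon$, where $p$ and $\hat\Lambda$ satisfy Theorem 3.4. If $\xi_1,\dots,\xi_m\sim p$ are independent, then $f(X)+\sigma\sum_i\xi_i$ is $(\varepsilon,\varepsilon e^{-m})$-private.*

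*Proof.* Fix a nonzero $u\in S$. Draw $(\xi,y)$ uniformly from the region under the graph of $p$. The line through $\xi$ in direction $u$ meets the convex set $\{p\ge y\}$ in a segment $[Y,Y+\ell u]$. Given the segment, $\xi$ is uniform on it. Since $p$ is unimodal on lines,
$$\mathbb E\,[1/\ell]=|u|\int_{u^\perp}\max_sp(z+su)\,dz=\frac12\int|\partial_up|\le\frac12\sqrt{u^\top J(p)u}\le\hat\Lambda .$$
The last step uses that $0$ and $u$ are both within distance $\hat\Lambda$ of $c$ in the geometry of $J(p)$.

Condition on the segments of all $m$ samples. The noise is then a fixed vector plus $Qu$, where $Q$ is a sum of independent uniform variables on $[0,a_i]$ and $a_i=\sigma\ell_i$. Let $\phi$ be the density of $Q$. It is absolutely continuous, unimodal and symmetric about its mean. It satisfies
$$\phi(s)\le \frac{s^{m-1}}{(m-1)!\,\prod_ia_i}\qquad(s\ge0).$$

By Brunn's theorem, $\phi^{1/(m-1)}$ is concave on its support. Hence $\phi'(s)\le(m-1)\phi(s)/s$, and $\phi'\le\varepsilon\phi$ to the right of $s_0=(m-1)/\varepsilon$. It follows that
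$$\int(\phi'-\varepsilon\phi)_+\le\max_{s\le s_0}\phi(s)\le\frac{(e/\varepsilon)^{m-1}}{\prod_ia_i}.$$
Now use the identity
$$\phi(s)-e^\varepsilon\phi(s-1)=\int_0^1e^{\varepsilon r}(\phi'-\varepsilon\phi)(s-r)\,dr.$$
Since $e^{\varepsilon r}\le e$, it gives
$$\int\big(\phi(s)-e^\varepsilon\phi(s-1)\big)_+\,ds\le\frac{\varepsilon\,(e/\varepsilon)^m}{\prod_ia_i}.$$
By symmetry, the same bound holds for the opposite shift. Averaging over the independent segments gives $\varepsilon\big(e\hat\Lambda/(\varepsilon\sigma)\big)^m=\varepsilon e^{-m}$. ∎

For the lower bound we turn an arbitrary mechanism into an admissible density. The mechanism may use discrete noise, so we have to smooth it without a loss that depends on $d$ or $N$.

**Lemma 3.6.** *Let $\varepsilon\le1$ and $0<\delta\le\varepsilon/2$. If an $(\varepsilon,\delta)$-private mechanism satisfies $\mathbb E\|\mathcal M(X)-f(X)\|\le\alpha$ for every $X$, then $\alpha=\Omega(\Lambda/\varepsilon)$.*

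*Proof.* We may assume $\alpha>0$. Take $Z$ from Lemma 2.2 with $\gamma=\delta/10$. For $u\in S$, the total variation distance between $Z$ and $Z+u$ is at most
$$1-e^{-\varepsilon}(1-1.1\delta)\le\min\{1.55\varepsilon,\ 0.85\}.$$
Let $a=\max\{1,\lfloor1/(2\varepsilon)\rfloor\}$, so that $a\ge1/(4\varepsilon)$. By the triangle inequality, the distance between $Z$ and $Z+au$ is at most $0.85$. Let $Z'=Z$ if $\|Z\|\le40\alpha$, and let $Z'=0$ otherwise. By Markov's inequality, the distance between $Z'$ and $Z'+au$ is at most $0.9$.

Using independent copies of $Z'$ and an independent $\xi_0\sim\psi_0$, define
$$\xi=\alpha\xi_0+\sum_{j\ge1}2^{-j}\sum_{i=1}^{90(j+1)}Z'_{j,i}.$$
Then $\|\xi\|=O(\alpha)$ always. The density $\psi$ of $\xi$ is continuously differentiable and has finite Fisher information. We claim that $w^\top J(\psi)w=O(1)$ for every $w=au$ with $u\in S$.

Fix such a $w$. The laws of $Z'$ and $Z'+w$ have a common part of mass at least $0.1$. This part and its translate by $-w$ are both dominated by the law of $Z'$, and so is their average. We can therefore write
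$$Z'=Y+\chi Bw,$$
where $\chi\in\{0,1\}$ has mean at least $0.1$, and $B$ is a fair bit independent of $(Y,\chi)$.

Split the copies at level $j$ into three equal groups. Call the level *bad* if $\chi=0$ throughout some group. This has probability at most $3\cdot0.9^{30(j+1)}\le8^{-j}$. Let $L$ be the last bad level, or $0$ if there is none. Then $\mathbb E\,4^L\le2$.

At every level $j>L$, select the first copy with $\chi=1$ in each group. The selected bits are the binary digits of three independent uniform variables. Thus
$$\xi=Y'+2^{-L}Qw,$$
where $Q$ is a sum of three independent uniform variables on $[0,1]$ and is independent of $(Y',L)$.

The density $\phi$ of $Q$ has finite Fisher information $I_3$, because it is continuously differentiable and vanishes quadratically at its endpoints. Integration by parts in $Q$ gives, for every test function $\varphi$,
$$\mathbb E\,\partial_w\varphi(\xi)=-\mathbb E\!\left[2^L\,\frac{\phi'(Q)}{\phi(Q)}\,\varphi(\xi)\right]\le\sqrt{2I_3\,\mathbb E\,\varphi(\xi)^2}.$$
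By (2), $w^\top J(\psi)w\le2I_3$, as claimed.

Rescale $\xi$ into $K$ and use the center $0$ in (3). This gives $\Lambda=O(\alpha/a)=O(\alpha\varepsilon)$. ∎

**Theorem 3.7.** *Let $\varepsilon\le1$ and $0<\delta\le\varepsilon/2$. Let*
$$\mathrm{OPT}=\inf_{\mathcal M}\ \sup_X\ \mathbb E\|\mathcal M(X)-f(X)\|,$$
*where $\mathcal M$ ranges over all $(\varepsilon,\delta)$-private mechanisms and $X$ over datasets of all sizes. With probability at least $1-\beta$, we can construct an $(\varepsilon,\delta)$-private additive mechanism whose error is always at most*
$$O\!\left(\frac{\Lambda\log(\varepsilon/\delta)}\varepsilon\right)\le O(\log(\varepsilon/\delta))\cdot\mathrm{OPT}.$$
*The construction and each noise sample take time polynomial in $d,N,R,\log(1/\delta)$ and $\log(1/\beta)$. The hidden constants are universal.*

*Proof.* Let $m=\lceil\ln(2\varepsilon/\delta)\rceil\ge2$. Run Algorithm 1 with $\eta=1/20$ and failure probability $\min\{\beta,\delta/(16m)\}$. By Lemma 3.5, exact samples give $(\varepsilon,\delta/2)$-privacy. Using the sampler of Theorem 3.4 changes the noise by at most $\delta/8$ in total variation distance. This adds at most $(1+e)\delta/8\le\delta/2$ to the second privacy parameter. The error is at most $(1+\eta)m\sigma$, and Lemma 3.6 compares it with $\mathrm{OPT}$. ∎

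Since $p$ is even, we may give each sample an independent random sign. In the maximum norm, Hoeffding's inequality then also bounds the expected error by $O(\sqrt{\log(2d)\log(\varepsilon/\delta)})\cdot\mathrm{OPT}$. So the ratio is at least as good as that of [ENU20], up to a constant, even for very small $\delta$.

## 4 Repeated releases

Now a data point is a tuple $(u_1,\dots,u_k)\in S^k$. We release the $k$ sums $f_1(X),\dots,f_k(X)$, such as the same table on $k$ different days. The error is $\max_j\|\mathcal M(X)_j-f_j(X)\|$.

Throughout this section, $\varepsilon>0$ and $\delta\in(0,1)$ are fixed, and constants may depend on them. Let $\mu$ solve $\delta(\varepsilon,\mu)=\delta$. Since the derivative in $\mu$ is positive,
$$\delta\big(\varepsilon,\mu/(1+\eta)\big)\le\delta-\Omega(\eta),\qquad\delta\big(\varepsilon,(1+\eta)\mu\big)\ge\delta+\Omega(\eta). \tag{8}$$
We write $o(1)$ for a quantity bounded by $\mathrm{poly}\cdot k^{-1/7}$. Such a quantity falls below any given $1/\mathrm{poly}$ once $k\ge\mathrm{poly}$.

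A person's contribution splits as $(c,\dots,c)+(u_1-c,\dots,u_k-c)$. The first part is the same for everyone. Following Lebeda [Leb25], we hide it with one shared sample. This is why the center in (3) is free to move.

> **Algorithm 2: Repeated releases**
>
> 1. Run Algorithm 1 with $\beta=k^{-2}$, and set $\sigma=(1+\eta)\hat\Lambda\sqrt k/\mu$.
> 2. Draw $\zeta$ uniformly from $[-k^{1/4},k^{1/4}]$.
> 3. For $j=1,\dots,k$, draw $\xi_j$ from the sampler of Theorem 3.4 and release $f_j(X)+\zeta c+\sigma\xi_j$.

**Lemma 4.1.** *Suppose $k\ge\mathrm{poly}$ and Algorithm 1 succeeds. Then Algorithm 2 is $(\varepsilon,\delta)$-private, and its error is always at most $(1+O(\eta))\Lambda\sqrt k/\mu$.*

*Proof.* Since $\|c\|\le|c|\le1$, each error is at most $k^{1/4}+(1+\eta)\sigma$. The error bound follows from Theorem 3.4 and (4).

For privacy, we may assume that the $\xi_j$ are exact samples from $p=e^{-V}$. This costs $o(1)$ in $\delta$. Shifting $\zeta$ by $\pm1$ also costs $o(1)$. It remains to compare $(\xi_j+w_j)_j$ with $(\xi_j)_j$, where $w_j=\pm(u_j-c)/\sigma$. The smallest valid $\delta$ for this comparison is $\mathbb E(1-e^{\varepsilon-L})_+$, where
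$$L=\sum_j\big(V(\xi_j+w_j)-V(\xi_j)\big).$$

Let $\rho=\max_j|w_j|/\sqrt\tau$, so that $\rho\le\mathrm{poly}\cdot\sqrt{(\log k)/k}\le1$. Write the $j$th term of $L$ as $A_j+D_j$, where $A_j=\langle\nabla V(\xi_j),w_j\rangle$. By Lemma 3.1, $0\le D_j\le\rho^2/2$.

For every $w\in\mathbb R^d$,
$$1=\mathbb E\,e^{V(\xi_j)-V(\xi_j+w)}\ge e^{-|w|^2/(2\tau)}\,\mathbb E\,e^{-\langle\nabla V(\xi_j),w\rangle}.$$
Thus $A_j$ is centered and subgaussian with parameter $\rho$. Its variance is $w_j^\top J(p)w_j$. By Theorem 3.4, the total variance $v$ is at most $\mu^2/(1+\eta)^2$.

Expanding the identity $\mathbb E\,e^{-A_j-D_j}=1$ gives $\mathbb E D_j=\mathbb E A_j^2/2+O(\rho^3)$. So $\sum_jD_j$ has mean $v/2+O(k\rho^3)$ and standard deviation $O(\sqrt k\rho^2)$. By Lemma 2.4, we can couple $L$ with $\mathcal N(v/2,v)$ at expected distance
$$O(k^{1/3}\rho+k\rho^3+\sqrt k\rho^2)=o(1).$$
The function $L\mapsto(1-e^{\varepsilon-L})_+$ is 1-Lipschitz. By (1), its expectation is at most $\delta(\varepsilon,\mu/(1+\eta))+o(1)$. The gap in (8) absorbs all the $o(1)$ terms. ∎

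### 4.1 A matching lower bound

We attack a mechanism that is too accurate by correlating its output with a random data point. Before taking the correlation, we transform each error by a vector field derived from the first Dirichlet eigenfunction of a slice of $K$. The identity that drives the attack holds pointwise, so the errors of different releases may depend on each other arbitrarily.

**Lemma 4.2.** *Let $k\ge\mathrm{poly}$. No $(\varepsilon,\delta)$-private mechanism has, on every dataset, error at most $(1-3\eta)^2\Lambda\sqrt k/\mu$ with probability at least $1-1/k$.*

*Proof.* Suppose such a mechanism exists, and put $\sigma=(1-3\eta)\Lambda\sqrt k/\mu$. Apply Lemma 2.2 with $U=S^k$ and $\gamma=1/k$. The resulting $Z=(Z_1,\dots,Z_k)$ satisfies
$$Z_j/\sigma\in(1-3\eta)K\quad\text{for all }j \tag{9}$$
with probability at least $1-1/k$.

*The hard distribution.* The expression $\operatorname{tr}(C_\nu J(\psi))$ is concave and continuous in $\nu$, and convex in $\psi$. By Fan's minimax theorem [Fan53], some $\nu^*$ makes it at least $\Lambda^2$ for every admissible $\psi$. Let $\nu$ mix $\nu^*$ with the uniform distribution on $S$, giving the latter weight $\eta$. Then $C_\nu\succeq(1-\eta)C_{\nu^*}$, so
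$$\operatorname{tr}(C_\nu J(\psi))\ge(1-\eta)\Lambda^2\qquad\text{for every admissible }\psi. \tag{10}$$

Write $C_\nu=BB^\top$, where $B\in\mathbb R^{d\times r}$ has full column rank. Its operator norm is at most $1$. Let $c$ now denote the mean of $\nu$. A sample from $\nu$ has the form $u=c+B\omega$, where $\omega$ is centered and has identity covariance. Every point of $S$ has probability at least $\eta/N$, so $|\omega|^2\le rN/\eta$.

*The vector field.* Let $H$ be the range of $B$. For $o\in H^\perp$, define
$$D_o=\{x\in\mathbb R^r:o+Bx\in\operatorname{int}K\}.$$
If $D_o$ is nonempty, it is a bounded convex domain. It has a smooth positive first Dirichlet eigenfunction $\varphi_o$, with $\Delta\varphi_o=-\lambda_o\varphi_o$. The eigenvalue $\lambda_o$ is the infimum of $\int|\nabla\varphi|^2$ over $\varphi\in C_c^\infty(D_o)$ with $\int\varphi^2=1$.

Given such a $\varphi$, draw $x$ from the density $\varphi^2$. Independently, draw $o'$ from the square of a sufficiently narrow smooth bump around $o$ in $H^\perp$. Then $o'+Bx$ has an admissible density $\psi$, and $\operatorname{tr}(C_\nu J(\psi))=4\int|\nabla\varphi|^2$. By (10),
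$$\lambda_o\ge\lambda:=(1-\eta)\Lambda^2/4 .$$

Write each $y\in\mathbb R^d$ as $y^\perp+Bx$ with $y^\perp\in H^\perp$. Round $y^\perp$ to a point $o$ of a fixed grid in $H^\perp$, moving it by at most $\eta$. Call $y$ *good* if $o+Bx\in(1-\eta)K$. Define
$$b(y)=-\nabla\log\varphi_o(x)\in\mathbb R^r$$
for good $y$, and $b(y)=0$ otherwise. Derivatives of $b$ refer to this formula and are taken in $x$. At good points,
$$\operatorname{div}b=\lambda_o+|b|^2\ge\lambda+|b|^2. \tag{11}$$

At good points, $b$ and its first two derivatives are bounded by $\mathrm{poly}$. Indeed, $D_o$ contains the open ball of radius $\eta$ around $x$. The function $(x',s)\mapsto\varphi_o(x')e^{\sqrt{\lambda_o}s}$ is positive and harmonic on the ball of radius $\eta$ around $(x,0)$. Differentiating the Poisson formula at the center bounds each derivative of order $i\le3$ by $O(r/\eta)^i\varphi_o(x)$.

If $z\in(1-3\eta)K$ and $|x'|\le\eta$, then $z+Bx'$ is good and has the same grid point as $z$. So Taylor's theorem applies along these shifts.

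*The test.* Draw $u_j=c+B\omega_j$ from $\nu$, independently of each other and of $Z$. Given $Y=(Y_1,\dots,Y_k)$, put $y_j=(Y_j-c)/\sigma$ and
$$W=\frac1{\sqrt k}\sum_j\langle b(y_j),\omega_j\rangle,\qquad s^2=\frac1k\sum_j|b(y_j)|^2 .$$
Set
$$\mu'=(1+\eta)\mu,\qquad t=\frac{\varepsilon}{\mu'}+\frac{\mu'}2,\qquad \theta=\frac{\eta\lambda\sqrt k}{2\sigma}.$$
By (4), both $\theta$ and $\sigma/\sqrt k$ lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. The test accepts if $W\ge ts+\theta$.

First let $Y=Z$, and condition on $Z$. By Lemma 2.4, $W$ can be coupled with $\mathcal N(0,s^2)$ at expected distance $o(1)$. By Markov's inequality, the test accepts with probability at most $\Phi(-t)+o(1)$.

Now let $Y_j=Z_j+u_j$, and condition on a value of $Z$ that satisfies (9). Put $z_j=Z_j/\sigma$ and $s_0^2=k^{-1}\sum_j|b(z_j)|^2$. Then $y_j=z_j+B\omega_j/\sigma$. Taylor's theorem gives $s=s_0+o(1)$ and
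$$W=\frac1{\sqrt k}\sum_j\langle b(z_j),\omega_j\rangle+\frac1{\sigma\sqrt k}\sum_j\omega_j^\top\nabla b(z_j)\,\omega_j+o(1).$$
By Lemma 2.4, the first term can be coupled with $\mathcal N(0,s_0^2)$ at expected distance $o(1)$. The second term has standard deviation $o(1)$. By (11), its mean is at least
$$\frac{\sqrt k}\sigma(\lambda+s_0^2)\ \ge\ \frac{\sqrt k}{\sigma}\Big(\eta\lambda+2s_0\sqrt{(1-\eta)\lambda}\Big)\ =\ 2\theta+\frac{1-\eta}{1-3\eta}\,\mu s_0\ \ge\ 2\theta+\mu's_0 .$$
So the test accepts with probability at least $\Phi(\mu'-t)-o(1)$. This remains true after we account for the failure of (9).

For fixed $(u_1,\dots,u_k)$, acceptance is an event in $Y$. Apply the inequality of Lemma 2.2 to this event and average over the $u_j$. We get
$$\delta\ge\Phi(\mu'-t)-e^\varepsilon\Phi(-t)-o(1)=\delta(\varepsilon,\mu')-o(1).$$
For $k\ge\mathrm{poly}$ this contradicts (8). ∎

Lemmas 4.1 and 4.2, with $\eta$ divided by a constant, give our second result.

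**Theorem 4.3.** *Fix $\varepsilon>0$ and $\delta\in(0,1)$, and let $\delta(\varepsilon,\mu)=\delta$. There is a polynomial $k_0$ such that the following holds for every finite $S\ni0$, every norm and every $k\ge k_0(d,N,R,1/\eta)$.*

1. *With probability at least $1-k^{-2}$, we can construct an $(\varepsilon,\delta)$-private mechanism for $k$ releases whose error is always at most $(1+\eta)\Lambda\sqrt k/\mu$. The construction and the noise for each release take time polynomial in $d,N,R,1/\eta$ and $\log k$.*
2. *Every $(\varepsilon,\delta)$-private mechanism has a dataset on which its error exceeds $(1-\eta)\Lambda\sqrt k/\mu$ with probability greater than $1/k$.*

For $S=\{0,1\}$ and $K=[-1,1]$, the smallest Fisher information of an admissible density is $\pi^2$. This gives the value $\Lambda=\pi/2$ quoted in the introduction.

## 5 Related work

Hardt and Talwar [HT10] began the study of mechanisms that are nearly optimal for each given set of linear queries. Their results, and those of [BDKT12, NTZ13], lose polylogarithmic factors in the dimension. Edmonds, Nikolov and Ullman [ENU20] showed that factorization mechanisms are optimal up to a constant for mean squared error, for fixed privacy parameters and large datasets. In the maximum norm their bound loses a further $\sqrt{\log d}$. Nikolov and Tang [NT24] compare Gaussian noise with unbiased mechanisms for $\ell_p$ errors. Theorem 3.7 has no dependence on the dimension, for any norm.

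Bounded noise that beats the Gaussian mechanism on unrelated queries is due to Dagan and Kur [DK22]. See also [SU16, GKM21]. Recent optimality results concern particular problems, such as continual counting [BDL26] and additive noise under squared error with Euclidean sensitivity [WBP26]. The shared sample in Algorithm 2 is Lebeda's idea [Leb25].

Fisher information is an established objective for noise design. Farokhi and Sandberg [FS19] minimize it over noise with constrained support. Alghamdi et al. [AAC+23] show that minimizing it leads to a Schrödinger equation and gives optimal scalar noise for small sensitivity. Dong, Su and Zhang [DSZ21] prove a central limit theorem in which it determines the Gaussian privacy parameter, and Lemma 4.1 is an argument of that kind. It also appears in recent work on vector balancing [SV26, GFL26]. What we add is a polynomial-time algorithm for the high-dimensional minimax problem, together with lower bounds that show its output competes with every mechanism.

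Several proof ingredients are classical. Brascamp and Lieb [BL76] used Gaussian paths in a convex set to prove that the first Dirichlet eigenfunction is log-concave. Inequality (7) is one direction of the Donsker–Varadhan variational principle [DV75]. The use of the logarithmic gradient in (11) goes back to Barta [Bar37], and our test is a nonlinear form of the tracing attack of [DSSUV15]. Lemma 3.6 uses the extraction of a Bernoulli part, which is familiar from local limit theorems. It also uses a special case of the fact that a convolution of three densities of bounded variation has finite Fisher information [BCG14].

## 6 Conclusion and future work

For fixed privacy parameters and datasets of unrestricted size, nearly optimal noise for an explicitly listed set of data points can be computed in polynomial time in any norm. The loss is a constant factor for one release with $\varepsilon\le1$ and $\delta\le\varepsilon/2$. It is a factor $1+\eta$ for the largest error over polynomially many releases.

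We have not removed the factor $\log(\varepsilon/\delta)$ for one release. The quantity $\Lambda$ does not determine the dependence on $\delta$, so a constant ratio for all $\delta$, including pure privacy, needs a different objective. It would also be useful to treat datasets of bounded size and sets $S$ that are too large to list. Finally, a practical implementation would need much shorter walks than our analysis provides.

## References

- [AAC+23] W. Alghamdi, S. Asoodeh, F. Calmon, J. F. Gomez, O. Kosut, L. Sankar. Schrödinger mechanisms: optimal differential privacy mechanisms for small sensitivity. ISIT 2023.
- [Bar37] J. Barta. Sur la vibration fondamentale d'une membrane. C. R. Acad. Sci. Paris, 1937.
- [BCG14] S. Bobkov, G. Chistyakov, F. Götze. Fisher information and the central limit theorem. Probab. Theory Related Fields, 2014.
- [BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
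- [BDL26] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- [BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- [BW18] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML 2018.
- [DK22] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.
- [DKMMN06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. EUROCRYPT 2006.
- [DRS22] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [DSZ21] J. Dong, W. Su, L. Zhang. A central limit theorem for differentially private query answering. NeurIPS 2021.
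- [DV75] M. Donsker, S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. PNAS, 1975.
- [ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
- [Fan53] K. Fan. Minimax theorems. PNAS, 1953.
- [FS19] F. Farokhi, H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. Automatica, 2019.
- [GFL26] S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189.
- [GKM21] B. Ghazi, R. Kumar, P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. COLT 2021.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
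- [JY24] M. Joseph, A. Yu. Some constructions of private, efficient, and optimal $K$-norm and elliptic Gaussian noise. COLT 2024.
- [Leb25] C. J. Lebeda. Better Gaussian mechanism using correlated noise. SOSA 2025. arXiv:2408.06853.
- [LV06] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.
- [NT24] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- [SV26] G. Smirnov, R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107.
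- [WBP26] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
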